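\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\OC}{\textsf{OC}\xspace}
\newcommand{\OCK}{\textsc{OC-Known}\xspace}
\newcommand{\OCN}{\textsc{OC-Notice}\xspace}
\newcommand{\OCU}{\textsc{OC-Unknown}\xspace}
\newcommand{\OCP}{\textsc{OC-Prediction}\xspace}
\newcommand{\TF}{\textsf{TwoFloors}\xspace}
\newcommand{\ku}{\kappa_{\mathsf{unknown}}}
\newcommand{\kn}{\kappa_{\mathsf{notice}}}

\title{How Much Does Knowing When to Stop Matter?\\ Online Conversion at All Horizons Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online conversion, a player sells a divisible resource at prices that arrive one at a time from $[1,\theta]$. We ask how close an algorithm that is not told the horizon can come to the optimal known-horizon ratio, at every horizon at once. The standard algorithms lose a factor of order $\ln\theta$. We show that the optimal factor is $\ln\ln\theta+O(1)$ under every box constraint. When the resource is a multiple of the rate limit, we determine the additive constant and show that a last-minute notice of the horizon lowers it by exactly one. Without box constraints, we characterize all horizon-dependent guarantees that a single algorithm can attain. For monotone guarantees the criterion is a closed-form inequality of Kraft type. We also obtain the exact consistency--robustness frontier for horizon predictions.
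\end{abstract}

\section{Introduction}

In the online conversion (\OC) problem, also called one-way trading~\cite{EFKT}, a player holds $k$ units of a divisible resource and sees prices from $[1,\theta]$ one at a time. After each price the player may sell up to $b$ units, and the sale is final. The process stops after $T$ steps, and the revenue is compared with the best revenue in hindsight.

Wang, Nourmohammadi Sigaroudi, Sun, Ardakanian and Tan~\cite{Wang} organize the problem by what the player knows about $T$. Without box constraints ($b\ge k$), the optimal competitive ratio is a number $\alpha_T$ if $T$ is known (\OCK). It is $\lim_T\alpha_T$ if $T$ is announced at the last moment (\OCN), and $1+\ln\theta$ if $T$ is never announced (\OCU). The last two ratios are both $(1+o(1))\ln\theta$, so the three models look alike in the worst case over $T$.

This comparison hides what happens at short horizons. We have $\alpha_T\le T$ for every $\theta$, whereas the standard algorithms for the other two models have ratio of order $\ln\theta$ already on two prices. This leads to the following question.
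\begin{center}
How close can one algorithm that is not told the horizon come to\\ the optimal known-horizon ratio, at every horizon simultaneously?
\end{center}
We call the competitive ratio of an algorithm, as a function of $T$, its \emph{horizon profile}. The largest factor by which it exceeds the known-horizon optimum is its \emph{overhead}. Our contributions are as follows.

\begin{itemize}
\item Without box constraints, we characterize the attainable profiles and give one algorithm that attains each of them (Theorem~\ref{thm:profile}). For a nondecreasing profile $(c_T)$, the criterion is Kraft's inequality $\sum_T1/c_T\le1$ with an explicit correction for finite $\theta$.

\item We determine the optimal overhead (Theorem~\ref{thm:overhead}). It is $\ln\ln\theta+O(1)$ for every rate limit, exponentially less than that of the standard algorithms. For integer $k/b$ we find the additive constant, and we show that it is smaller by exactly one in \OCN than in \OCU. For \OCU without box constraints we give an exact formula for every $\theta$.

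\item For a predicted horizon (\OCP), we find the exact consistency--robustness frontier for each predicted value without box constraints. The frontier that holds uniformly over predicted values has a closed form, the same for every integer $k/b$ (Theorem~\ref{thm:pred}). We strictly improve the guarantee of~\cite{Wang} at every confidence level that uses the prediction.
\end{itemize}

The characterization rests on viewing the player's position as an affine function of the next price, which a sale rotates about the current price. Under box constraints we combine a selling rule based on order statistics with a matching family of rising price sequences. These two tools also estimate the known-horizon optimum well enough that its exact value is not needed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
& Earlier algorithms & This paper\\
\midrule
Profiles & constant, single-horizon, and mixtures & all attainable profiles\\
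Overhead in \OCU & $1+\ln\theta$ \cite{Lin,Sun20} & $\ln\ln\theta-0.31\ldots+o(1)$, optimal\\
Overhead in \OCN & $\Theta(\ln\theta)$ \cite{EFKT,Wang} & $\ln\ln\theta-1.31\ldots+o(1)$, optimal\\
\OCP & upper bound \cite{Wang} & exact frontier\\
\bottomrule
\end{tabular}
\caption{Comparison without box constraints. Theorems~\ref{thm:overhead} and~\ref{thm:pred} also treat box constraints.}
\end{table}

\subsection{Related Work}

\paragraph{Online conversion under horizon uncertainty.}
El-Yaniv et al.~\cite{EFKT} solved \OCK and \OCN without box constraints by the threat-based algorithm. Optimal algorithms for \OCU appear in~\cite{Lin,Sun20}, and rate limits are treated in~\cite{LPS,Sun20,Lec,Wang}. These works optimize one ratio for each model. Our lower bounds use rising prices and summation by parts, as is standard in this literature.

\paragraph{Guarantees at all horizons.}
Anytime and fixed-horizon guarantees have been compared in online learning~\cite{HLPR}. Closer to our setting, Balseiro, Kroer and Kumar~\cite{BKK} study stochastic resource allocation with a horizon in a window $[\tau_1,\tau_2]$. They lose a factor $1+\ln(\tau_2/\tau_1)$ by following a decreasing consumption schedule. A harmonic sum also produces our leading term. Here, however, prices are adversarial, the horizon is unrestricted, and the price range determines where the sum stops.

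\paragraph{Learning-augmented algorithms.}
Optimal trade-offs are known when the \emph{maximum price} is predicted~\cite{Sun21,Lee}. Angelopoulos et al.~\cite{ADEL} decide the feasibility of ratios prescribed as a function of the maximum price, and we borrow the word ``profile'' from them. Horizon predictions appear in~\cite{BKK}. They were introduced to \OC in~\cite{Wang}, whose trade-off is the best earlier one that we know of.

\section{Problem Statement}

\subsection{Online Conversion with Box Constraints}
Prices $p_t$ lie in $[1,\theta]$ with $\theta>1$, and we write $L=\ln\theta$. We may assume $b\le k$, and we scale the resource so that $b=1$. Thus $k\ge1$, and $k=1$ is the problem \emph{without box constraints}. After seeing $p_t$ the player sells $x_t\in[0,1]$, subject to $\sum_tx_t\le k$. Unsold resource is worthless. We write
\[
R_t=\sum_{i\le t}p_ix_i,\qquad k_t=k-\sum_{i\le t}x_i,\qquad M_t=\max_{i\le t}p_i
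\]
for the revenue, the remaining resource and the record price, with $M_0=1$. The offline optimum on $p_1,\dots,p_t$ is $\OPT_t$. For integer $k$ it is the sum of the $\min\{k,t\}$ largest of these prices.

\subsection{Horizon Models and Horizon Profiles}
We use the models of~\cite{Wang}, with deterministic algorithms.
\begin{itemize}
\item \textbf{\OCK}: The player knows $T$. Let $C_T$ be the optimal competitive ratio over all algorithms. For $k=1$ we have $C_T=\alpha_T$ by~\cite{EFKT}, where $\alpha_T$ is the root in $[1,\theta)$ of
\begin{equation}\label{eq:alpha}
\alpha=T\Big[1-\Big(\frac{\alpha-1}{\theta-1}\Big)^{1/T}\Big].
\end{equation}
The sequence $\alpha_T$ is increasing, and $\alpha_1=1$.
\item \textbf{\OCN}: The value of $T$ is announced at the first step $t$ at which the intended sale would leave more than $T-t$ units. The player may then revise that sale.
\item \textbf{\OCU}: The process ends without warning.
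\item \textbf{\OCP}: As in \OCU, but the player has an untrusted prediction $N$ of $T$.
\end{itemize}

\begin{definition}[\textbf{Profile and overhead}]
A \emph{profile} is a sequence $c=(c_T)_{T\ge1}$ in $[1,\infty]$, and we write $a_T=1/c_T$. An algorithm \emph{attains} $c$ if $R_T\ge a_T\OPT_T$ for every $T$ and every instance of horizon $T$. The \emph{optimal overhead} $\ku$ is the infimum of those $\kappa$ for which $(\kappa C_T)_{T\ge1}$ is attainable in \OCU. We define $\kn$ in the same way for \OCN.
\end{definition}

Unless stated otherwise, attainability refers to \OCU. Averaging the sales of several algorithms preserves all constraints there. Hence the attainable vectors $(a_T)$ form a convex set, and randomization does not enlarge it.

\section{A Unified Algorithm for All Horizon Profiles}

\subsection{Floor Functions}
Let $k=1$. After step $t$, the player's position is worth
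\[
\ell_t(p)=R_t+k_tp
\]
at price $p$. A sale does not change the worth at the current price: $\ell_t(p_t)=\ell_{t-1}(p_t)$. We define two lower bounds on the position when the record is $M$. The function $F_t(M)$ bounds its worth at price $1$, and $K_t(M)$ bounds its worth at price $M$.

\begin{definition}[\textbf{Floor functions}]
If $a_t=0$ for all $t>n$, set $F_t=K_t=0$ for $t>n$. For $t\le n$ and $M\in[1,\theta]$, set
\begin{align}
F_t(M)=\max\Big\{&a_tM,\ F_{t+1}(M),\ \sup_{p\in[M,\theta]}\frac{K_{t+1}(p)+(p-1)a_tM}{p}\Big\},\label{eq:F}\\
K_t(M)=\max\Big\{&a_tM,\ F_{t+1}(M),\ \sup_{p\in[M,\theta]}\frac{MK_{t+1}(p)+(p-M)a_tM}{p},\notag\\
&\sup_{p\in(M,\theta]}\frac{(M-1)K_{t+1}(p)+(p-M)F_{t+1}(M)}{p-1}\Big\}.\label{eq:K}
\end{align}
For a general profile, replace $a_t$ by $0$ for $t>n$ and let $n\to\infty$.
\end{definition}

All values lie in $[0,\theta]$ and are nondecreasing in $n$. So the limits exist and satisfy \eqref{eq:F}--\eqref{eq:K} for every $t$. The equations give
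\begin{equation}\label{eq:mono}
F_t\ge F_{t+1},\qquad K_t\ge K_{t+1},\qquad F_t(1)=K_t(1).
\end{equation}
Such recursions by linear interpolation are familiar from superhedging~\cite{BN}, where the trader may also buy. We will show that these bounds can be met by selling alone.

\subsection{How \TF Works}
Algorithm~\ref{alg} sells the least amount that keeps two quantities above their floors. The revenue floor guards against an immediate stop, as in CR-Pursuit~\cite{Lin}. The wealth floor guards against a fall of the price to $1$, as in the threat-based algorithm~\cite{EFKT}. Its level $F_{t+1}$ accounts for all later horizons, including those at which the price has recovered.

\begin{algorithm}[ht]
\caption{\TF (for $k=1$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $(a_t)_{t\ge1}$ and the floor functions $(F_t)_{t\ge1}$.
\WHILE{a price $p_t$ is revealed}
\STATE Sell the least $x_t\ge0$ for which
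\[
R_t\ge a_tM_t\ \ \text{(revenue floor)}\qquad\text{and}\qquad R_t+k_t\ge F_{t+1}(M_t)\ \ \text{(wealth floor)}.
\]
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Attainable Profiles and Optimal Overheads}
For a nondecreasing profile with finite entries, call $n\ge1$ \emph{admissible} if $c_n^n\le\theta c_1\cdots c_n$. Put $\Phi_1(c)=1/c_1$ and
\[
\Phi_n(c)=\sum_{t=1}^n\frac1{c_t}-\frac{n-1}{(\theta c_1\cdots c_{n-1})^{1/(n-1)}}\qquad(n\ge2).
\]

\begin{theorem}\label{thm:profile}
Let $k=1$.
\begin{itemize}
\item[(a)] A profile is attainable if and only if $K_1(p)\le p$ for all $p\in[1,\theta]$. In that case \TF attains it.
\item[(b)] A nondecreasing profile $c$ with finite entries is attainable if and only if $\Phi_n(c)\le1$ for every admissible $n$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:profile}.

\begin{remark}
For a constant profile, (b) gives the classical condition $c\ge1+L$. It also shows that a nondecreasing profile is attainable for every $\theta$ exactly when $\sum_t1/c_t\le1$.
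\end{remark}

\begin{remark}
Consider the profile $(r/z,r,r,\dots)$ with $r=1+L$ and $1\le z\le r$. Every $n$ is admissible, and $\Phi_n\to(z+L-\ln z)/r$, which exceeds $1$ unless $z=1$. So for $k=1$, \emph{every} algorithm with the optimal worst-case ratio in \OCU has overhead $1+\ln\theta$.
\end{remark}

To state the main result, let $u_*$ be the unique positive solution of
\begin{equation}\label{eq:ustar}
\int_0^{u_*}\Big(1-\frac1{z(e^{1/z}-1)}\Big)dz=1,\qquad\text{and let}\qquad \xi=\ln u_*+u_*-\frac1{1-e^{-1/u_*}}.
\end{equation}
Numerically, $u_*\approx1.92$ and $\xi\approx0.11$. For an integer $m\ge1$, let $\delta_m=\sum_{i\le m}1/i-\ln m-\gamma_{\mathrm E}$, where $\gamma_{\mathrm E}$ is Euler's constant.

\begin{theorem}\label{thm:overhead}
The optimal overheads are as follows. The error terms refer to $\theta\to\infty$ and are uniform in $k$.
\begin{itemize}
\item[(a)] For $k=1$ and every $\theta$, $\ku$ is the supremum of $\Phi_n(\alpha)$ over the admissible $n$ of the profile $\alpha=(\alpha_T)_{T\ge1}$.
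\item[(b)] For integer $k$,
\[
\ku=\ln\ln\theta+\xi-\delta_k+o(1),\qquad \kn=\ln\ln\theta+\xi-\delta_k-1+o(1).
\]
\item[(c)] For real $k\ge1$, both $\ku$ and $\kn$ equal $\ln\ln\theta+O(1)$.
\end{itemize}
\end{theorem}

\textbf{Theoretical implications of Theorem~\ref{thm:overhead}.}
Measured horizon by horizon, knowing $T$ is worth an unbounded factor, but one that grows very slowly. For $\theta=100$, part (a) gives about $2.1$, against $1+\ln\theta\approx5.6$. A last-minute notice is as good as knowing $T$ in the worst case over $T$, yet it lowers the overhead only by an additive $1$. The rate limit also has little effect: $\xi-\delta_k$ moves from about $-0.31$ at $k=1$ to about $0.11$ as $k\to\infty$. Finally, a small overhead need not cost much in the worst case. By convexity, overhead $(\ln\ln\theta+O(1))/\varepsilon$ is compatible with worst-case ratio $(1+\ln\theta)/(1-\varepsilon)$.

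\section{Main Steps in the Proof of Theorem~\ref{thm:overhead}}

Part (a) follows from Theorem~\ref{thm:profile}(b), because $\Phi_n(\kappa c)=\Phi_n(c)/\kappa$ and scaling does not affect admissibility. This section develops the tools for (b) and (c). Here $k\ge1$ is real and $L\ge2$.

\subsection{Step 1: A Selling Rule under Box Constraints}
For $a\ge0$ and $\mu>0$, let
\[
\chi(a,\mu)=\max_{d\ge0}\big[a(1-e^{-d})-\mu d\big]=
\begin{cases}a-\mu-\mu\ln(a/\mu),&a\ge\mu,\\0,&a<\mu.\end{cases}
\]

\begin{lemma}[\textbf{Selling rule}]\label{lem:rule}
Let $m=\lceil k\rceil$ and $1\ge a_1\ge a_2\ge\dots\ge0$. Let $q_t$ be the $m$-th largest of $p_1,\dots,p_{t-1}$, with $q_t=0$ for $t\le m$. The rule $x_t=a_t(1-q_t/p_t)^+$ gives $R_t\ge a_t\OPT_t$ for all $t$. For every $\mu>0$, its total sales are at most
\[
\sum_{t\le m}a_t+\sum_{t>m}\chi(a_t,\mu)+\mu mL.
\]
\end{lemma}
\begin{proof}
Let $S_t\ge\OPT_t$ be the sum of the $\min\{m,t\}$ largest prices so far. Then $S_t-S_{t-1}=(p_t-q_t)^+$, so $R_t=\sum_{i\le t}a_i(S_i-S_{i-1})\ge a_tS_t$. For $t>m$ we have $x_t=a_t(1-e^{-d_t})$ with $d_t=\ln^+(p_t/q_t)$. This $d_t$ is the increment of the sum of the logarithms of the $m$ largest prices, so $\sum_{t>m}d_t\le mL$. Now use $x_t\le\chi(a_t,\mu)+\mu d_t$.
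\end{proof}

\subsection{Step 2: Hard Instances}
Write $L^\pm=L\pm\ln L$.

\begin{lemma}[\textbf{Rising prices}]\label{lem:hard}
Let $m=\lfloor k\rfloor$, $a_1\ge\dots\ge a_n\ge0$, and $d_1\ge\dots\ge d_n\ge0$ with $\sum_td_t\le mL^-$. Put $p_t=Le^{(d_1+\dots+d_t)/m}\in[1,\theta]$. If feasible sales on these prices satisfy $\kappa(R_t+k)\ge a_t\OPT_t$ for all $t\le n$, then
\[
\kappa k\Big(1+\frac1L\Big)\ge\sum_{t=1}^na_t(1-e^{-d_t})-m\sum_{t=2}^n(a_{t-1}-a_t)\min\{1,1/d_t\}.
\]
\end{lemma}
\begin{proof}
Put $z_t=1/p_t$ and $z_{n+1}=0$. With $p_j=0$ for $j\le0$, let $S_t=p_t+\dots+p_{t-m+1}\le\OPT_t$. Summation by parts gives $\sum_tR_t(z_t-z_{t+1})=\sum_tx_t\le k$. Since $z_1\le1/L$,
\[
\kappa k\Big(1+\frac1L\Big)\ge\sum_{t=1}^na_tS_t(z_t-z_{t+1})
=\sum_{t=1}^na_t\Big(1-\frac{p_{t-m}}{p_t}\Big)-\sum_{t=2}^n(a_{t-1}-a_t)\frac{S_{t-1}}{p_t}.
\]
As $d$ is nonincreasing, $p_{t-j}/p_t\le e^{-jd_t/m}$. Hence $p_{t-m}/p_t\le e^{-d_t}$ and $S_{t-1}/p_t\le\sum_{j=1}^me^{-jd_t/m}\le m\min\{1,1/d_t\}$.
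\end{proof}

\subsection{Step 3: Estimating the Known-Horizon Ratio}
From now on $m=\lfloor k\rfloor$. For $\Lambda>0$, define
\[
\psi_\Lambda(\tau)=\tau(1-e^{-\Lambda/\tau}),\qquad v^\Lambda_t=\frac1{\psi_\Lambda(\max\{1,t/m\})}.
\]
The function $\psi_\Lambda$ is increasing, so $v_t^\Lambda$ is nonincreasing in $t$.

\begin{lemma}[\textbf{Benchmark}]\label{lem:bench}
For every $T$, we have $1/C_T\le(1+1/L)(k/m)\,v_T^{L^-}$. If $k$ is an integer, then also $1/C_T\ge v_T^{L^+}/(1+2/L)$.
\end{lemma}
\begin{proof}
If $T\le m$, then $C_T=1$ and both claims are immediate. Let $\tau=T/m>1$. A $\kappa$-competitive algorithm for horizon $T$ has $\kappa(R_t+k)\ge\OPT_t$ for $t\le T$, since all later prices may equal $1$. Apply Lemma~\ref{lem:hard} with $n=T$, $a_t=1$ and $d_t=L^-/\tau$. It gives $\kappa k(1+1/L)\ge m\psi_{L^-}(\tau)$, which is the first claim.

For $k=m$, run the rule of Lemma~\ref{lem:rule} with a constant $a$. Extend the numbers $d_t$ from its proof by $d_t=\ln L$ for $t\le m$, so that $\sum_{t\le T}d_t\le mL^+$. By concavity, the total sales through step $T$ are
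\[
a\Big[\frac mL+\sum_{t\le T}(1-e^{-d_t})\Big]\le am\Big[\frac1L+\psi_{L^+}(\tau)\Big].
\]
Since $\psi_{L^+}(\tau)\ge1-e^{-L}/L$, the choice $1/a=(1+2/L)\psi_{L^+}(\tau)$ gives $a\le1$ and total sales at most $m$.
\end{proof}

\subsection{Overview of the Remaining Proof}
By Lemma~\ref{lem:bench}, $1/C_t$ behaves like $\min\{1,k/t\}$ until $t$ is of order $kL$. An algorithm with overhead $\kappa$ must sell about $1/(\kappa C_t)$ whenever the price jumps, and the price range allows of order $kL$ such steps. The resulting harmonic sum gives $\kappa\approx\ln L$. A notice lets the player run $k$ steps behind this schedule, which removes the first $k$ terms of the sum and saves an additive $1$. Appendix~\ref{app:overhead} completes the proof by choosing $\mu$ in Lemma~\ref{lem:rule} and $d_t$ in Lemma~\ref{lem:hard} so that the two bounds agree up to $o(1)$.

\section{\OCP: The Optimal Use of a Horizon Prediction}

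\subsection{Definitions and Core Ideas}
Let $1\le\eta\le\gamma<\infty$. An algorithm with prediction $N$ is \emph{$\eta$-consistent and $\gamma$-robust} if it attains the profile with $c_N=\eta$ and $c_T=\gamma$ for $T\ne N$. Let $\mathcal P(N,k)$ be the set of attainable pairs $(\eta,\gamma)$. In this section $k$ is an integer and $N'=\max\{1,N-k+1\}$.

The algorithm of~\cite[Theorem~2]{Wang} divides the resource between a known-horizon and an unknown-horizon algorithm. For a confidence level $\lambda\in[0,1]$, it guarantees
\begin{equation}\label{eq:old}
\frac1\eta=\frac{1-\lambda}{\alpha_{N'}}+\frac\lambda{1+L},\qquad\frac1\gamma=\frac\lambda{1+L}.
\end{equation}
A fixed division overlooks that revenue earned by step $N$ also protects all later horizons. Write $a=1/\eta$ and $\rho=1/\gamma$, and define
\[
h(R)=\rho\ln^+\frac{\rho\theta}R,\qquad F(M)=aM+h(aM).
\]
For $k=1$, $h(R)$ is the reserve that a player with revenue $R$ needs in order to stay $\gamma$-robust forever. For $s\in(1,\theta]$ and $\bar s=\max\{s,\rho\theta/a\}$, define also
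\[
Y(s)=\int_s^\theta\frac{F'(p)}{p-1}\,dp=a\ln\frac{\theta-1}{s-1}-\rho\ln\frac{s(\bar s-1)}{\bar s(s-1)}.
\]

\subsection{Robustness--Consistency Analysis}

\begin{theorem}\label{thm:pred}
Let $k$ be a positive integer.
\begin{itemize}
\item[(a)] Start from $F_N=F$ and $K_N(M)=aM+Mh(aM)$, and apply \eqref{eq:F}--\eqref{eq:K} with $a_t=\rho$ for $t<N$. Then $(\eta,\gamma)\in\mathcal P(N,1)$ if and only if $K_1(p)\le p$ on $[1,\theta]$.
\item[(b)] $\mathcal P(N',1)\subseteq\mathcal P(N,k)$ and $\mathcal P(kN,k)\subseteq\mathcal P(N,1)$.
\item[(c)] If $\eta<\gamma$, the equation $F(s)-Y(s)=\rho s$ has a unique root $s\in(1,\theta)$. The pair $(\eta,\gamma)$ lies in $\mathcal P(N,k)$ for every $N$ if and only if
\begin{equation}\label{eq:frontier}
\rho(1+\ln s)+Y(s)\le1.
\end{equation}
\item[(d)] For every $N$ and every $\lambda\in[0,1)$, the consistency in \eqref{eq:old} is attainable with strictly smaller robustness. In particular, consistency $\alpha_{N'}$ is attainable with finite robustness.
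\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:pred}. The root $s$ is the price at which the wealth floor takes over from the revenue floor when prices rise slowly.

The gain over \eqref{eq:old} can be a constant factor. Take $k=1$, $N\ge2$, $\eta=N-(N-1)\theta^{-1/(N-1)}$ and $\gamma=\theta^{1/N}\eta$, and consider the profile equal to $\eta$ up to $N$ and to $\gamma$ afterwards. It has $\Phi_n\le\Phi_N=1$ for $n\le N$, and $\Phi_n=(N-(N-1)\theta^{-1/N})/\eta\le1$ for $n>N$. It is therefore attainable. For $N=\lceil L\rceil$, Lemma~\ref{lem:bench} shows that this is consistency $(1+o(1))C_N$, with robustness $(e-1+o(1))L$. At the same robustness, \eqref{eq:old} gives consistency about $1.27\,C_N$.

\section{Conclusion and Future Work}
Compared horizon by horizon, not knowing when to stop costs a factor $\ln\ln\theta+O(1)$, and a last-minute notice recovers only an additive constant of it. Without box constraints, two floors suffice to attain every attainable profile, including the optimal trade-offs for a predicted horizon.

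Under box constraints, our description of the overhead is asymptotic in $\theta$, and the prediction frontier is exact only in its form uniform over $N$. An exact description of all attainable profiles for $k>1$ remains open, as does the additive constant for non-integer $k$.

\appendix

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

Say that an affine function $g$ \emph{covers} $(t,M)$ if it is nondecreasing and
\[
g(0)\ge a_tM,\qquad g(1)\ge F_{t+1}(M),\qquad g(p)\ge K_{t+1}(p)\quad\text{for }p\in[M,\theta].
\]
In that case each term in \eqref{eq:F} is at most $g(1)$, and each term in \eqref{eq:K} is at most $g(M)$, by monotonicity or by linear interpolation. Thus
\begin{equation}\label{eq:cover}
g\text{ covers }(t,M)\quad\Longrightarrow\quad g(1)\ge F_t(M)\ \text{ and }\ g(M)\ge K_t(M).
\end{equation}

\subsection{Arbitrary Profiles}

\paragraph{Necessity.}
Fix an algorithm that attains the profile, and truncate the profile after step $n$. We claim that $\ell_t$ covers $(t,M_t)$ after every history. Certainly $\ell_t$ is nondecreasing and $\ell_t(0)\ge a_tM_t$, which settles $t\ge n$. Suppose the claim holds at $t+1$. If the next price is $1$, then \eqref{eq:cover} gives $\ell_t(1)=\ell_{t+1}(1)\ge F_{t+1}(M_t)$. If it is $p\ge M_t$, then $\ell_t(p)=\ell_{t+1}(p)\ge K_{t+1}(p)$. Since $\ell_t$ does not depend on the next price, the claim holds at $t$.

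Taking $p_1=p$ gives $p=\ell_0(p)=\ell_1(p)\ge K_1(p)$. Now let $n\to\infty$. We record that the same argument gives, for every algorithm that attains the profile,
\begin{equation}\label{eq:wealth}
R_t+k_t\ge F_t(M_t)\qquad(t\ge1).
\end{equation}

\paragraph{Sufficiency.}
Assume $K_1(p)\le p$ for all $p$. We prove by induction that \TF is well defined and maintains
\begin{equation}\label{eq:inv}
k_t\ge0,\qquad\ell_t(1)\ge F_{t+1}(M_t),\qquad\ell_t(p)\ge K_{t+1}(p)\quad\text{for }p\in[M_t,\theta].
\end{equation}
The revenue floor then shows that it attains the profile. For $t=0$, \eqref{eq:inv} follows from the assumption and \eqref{eq:mono}.

Consider step $t$ and put $M=M_t$. If $p_t\le M_{t-1}$, then $\ell_{t-1}(1)\ge F_t(M)\ge F_{t+1}(M)$, so the wealth floor holds for every $x_t\ge0$. Otherwise $p_t>1$, and a large enough sale meets it. Thus $x_t$ exists, and the middle inequality of \eqref{eq:inv} holds. For the other two inequalities there are three cases.

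\emph{Case 1: $x_t=0$.} They follow from $\ell_t=\ell_{t-1}$ and $K_t\ge K_{t+1}$.

\emph{Case 2: $x_t>0$ and the revenue floor is tight.} Let $g$ be the constant $a_tM$, or the affine function through $(0,a_tM)$ and $(p,K_{t+1}(p))$ for some $p\in[M,\theta]$. By \eqref{eq:F}--\eqref{eq:K}, $g(1)\le F_t(M)$ and $g(M)\le K_t(M)$. If $p_t=M$, then $\ell_{t-1}(p_t)\ge K_t(M)\ge g(p_t)$. If $p_t<M$, then $M=M_{t-1}$, so $\ell_{t-1}\ge g$ at both $1$ and $M$, and hence at $p_t$. In either case $\ell_t-g$ vanishes at $0$ and is nonnegative at $p_t$. It is therefore nonnegative on $[0,\infty)$. The constant choice of $g$ gives $k_t\ge0$, and the other choices give $\ell_t(p)\ge K_{t+1}(p)$.

\emph{Case 3: $x_t>0$ and the revenue floor is not tight.} Then the wealth floor is tight and fails for $x_t=0$, so $p_t=M>1$. Let $g$ be the constant $F_{t+1}(M)$, or the affine function through $(1,F_{t+1}(M))$ and $(p,K_{t+1}(p))$ for some $p\in(M,\theta]$. By \eqref{eq:K}, $g(M)\le K_t(M)\le\ell_{t-1}(M)=\ell_t(M)$. So $\ell_t-g$ vanishes at $1$ and is nonnegative on $[1,\infty)$. This gives $k_t\ge0$ and the required bound for $p>M$. For $p=M$, use $K_t\ge K_{t+1}$. \qed

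\subsection{Nondecreasing Profiles}
For $n\ge2$ put $G_n=(a_1\cdots a_{n-1}/\theta)^{1/(n-1)}$. Then $\Phi_n=\sum_{t\le n}a_t-(n-1)G_n$, and $n$ is admissible exactly when $G_n\le a_n$.

\paragraph{Necessity.}
We have $\Phi_1=a_1\le1$. For an admissible $n\ge2$, take $p_1=1$ and $p_{t+1}=p_ta_t/G_n$ for $t<n$. These prices are nondecreasing and $p_n=\theta$. Since $R_t\ge a_tp_t$,
\[
1\ge\sum_{t\le n}x_t=\sum_{t<n}R_t\Big(\frac1{p_t}-\frac1{p_{t+1}}\Big)+\frac{R_n}{p_n}\ge\sum_{t<n}(a_t-G_n)+a_n=\Phi_n.
\]

\paragraph{Sufficiency.}
Sell so that $R_t=\max_{i\le t}a_ip_i$, which is at least $a_tM_t$. We must show that the total sales are at most $1$. On a given instance, let the sales occur at steps $1=t_1<\dots<t_n$, and put $r_i=R_{t_{i-1}}/R_{t_i}$ for $i\ge2$. Then $x_1=a_1$ and $x_{t_i}=a_{t_i}(1-r_i)\le a_i(1-r_i)$. Also $\prod_ir_i=R_1/R_{t_n}\ge a_1/(a_n\theta)$. So the total is at most
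\[
V_n=\max\Big\{a_1+\sum_{i=2}^na_i(1-r_i):\ 0<r_i\le1,\ \prod_{i=2}^nr_i\ge\frac{a_1}{a_n\theta}\Big\}.
\]
The feasible set is compact. We show by induction that $V_n\le1$ whenever it is nonempty, starting from $V_1=a_1$.

Take a maximizer. If some $r_i=1$, delete it and shift the later variables down by one index. As $a$ is nonincreasing, the result is feasible for $n-1$ and has no smaller value, so $V_n\le V_{n-1}$. Otherwise all $r_i<1$. The product constraint is then tight, and the Lagrange condition makes all the numbers $a_ir_i$ equal. Their product is $a_1\cdots a_{n-1}/\theta$, so they equal $G_n$. Hence $G_n<a_n$, $n$ is admissible, and $V_n=\Phi_n\le1$. \qed

\section{Proof of Theorem~\ref{thm:overhead}(b) and (c)}\label{app:overhead}

\subsection{Two Sums}
Let $A(z)=1/(z(1-e^{-1/z}))$. This function is decreasing, and $v_t^\Lambda=A(t/(m\Lambda))/\Lambda$ for $t\ge m$. Define
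\[
I(u)=\int_0^u\ln\frac{A(z)}{A(u)}\,dz,\qquad J(u)=\ln u+u-I(u)-uA(u).
\]
We have $I(0+)=0$ and
\begin{equation}\label{eq:Iprime}
I'(u)=-\frac{uA'(u)}{A(u)}=1-\frac1{u(e^{1/u}-1)}=1-\Big(A(u)-\frac1u\Big).
\end{equation}
This derivative is positive and is asymptotic to $1/(2u)$ as $u\to\infty$. So $u_*$ in \eqref{eq:ustar} is well defined, $I(u_*)=1$, and $J(u_*)=\xi-1$.

\begin{lemma}\label{lem:sums}
Fix $u>0$. Put $v_t=v_t^\Lambda$, $n=\lfloor um\Lambda\rfloor$ and $\mu=A(u)/\Lambda$. For large $\Lambda$, we have $v_t\ge\mu$ exactly when $t\le n$. As $\Lambda\to\infty$, uniformly in $m$,
\[
\frac1m\sum_{m<t\le n}\ln\frac{v_t}\mu=\Lambda\,(I(u)+o(1)),\qquad
\frac1m\sum_{m<t\le n}(v_t-\mu)=\ln\Lambda-\delta_m+J(u)+o(1).
\]
Including the terms $t\le m$ adds $O(\ln\Lambda)$ to the first expression and $1+o(1)$ to the second.
\end{lemma}
\begin{proof}
The first claim holds because $A$ is decreasing. The first expression is $\Lambda$ times a Riemann sum, of mesh at most $1/\Lambda$, of the monotone integrable function $\ln(A(z)/A(u))$ over $[1/\Lambda,u]$. For the second, put $z_t=t/(m\Lambda)$ and write
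\[
\frac{v_t}m=\frac1t+\frac{A(z_t)-1/z_t}{m\Lambda}.
\]
The terms $1/t$ sum to $\ln(u\Lambda)-\delta_m+o(1)$. The function $A(z)-1/z$ extends continuously to $[0,u]$, so by \eqref{eq:Iprime} the other terms sum to $u-I(u)+o(1)$. Finally, $(n-m)\mu/m=uA(u)+o(1)$. The last claim holds because $v_t=v_1=1+o(1)$ for $t\le m$.
\end{proof}

\subsection{Upper Bounds}
In this subsection take $\Lambda=L^-$ and $u=u_*$ in Lemma~\ref{lem:sums}. Since $\mu\Lambda=A(u_*)$ is constant and $I(u_*)=1$, the logarithmic part of $\chi$ cancels $\mu mL$ up to $o(m)$ in the following expression:
\begin{equation}\label{eq:B}
B:=\frac1m\Big[\sum_{t\le m}v_t+\sum_{t>m}\chi(v_t,\mu)+\mu mL\Big]=\ln L+\xi-\delta_m+o(1).
\end{equation}

\paragraph{\OCU, integer $k=m$.}
Use Lemma~\ref{lem:rule} with $a_t=v_t/B$ and multiplier $\mu/B$. For large $\theta$ we have $a_t\le1$. Since $\chi$ is homogeneous, the total sales are at most $m$. By Lemma~\ref{lem:bench}, $\ku\le(1+1/L)B=B+o(1)$.

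\paragraph{\OCU, real $k$.}
Put $\tilde B=B+v_1+\mu L=\ln L+O(1)$. Use Lemma~\ref{lem:rule} with $a_t=kv_t/(m\tilde B)$ and multiplier $k\mu/(m\tilde B)$. Since $\lceil k\rceil\le2m$, the total sales are at most $k$. By Lemma~\ref{lem:bench},
\[
\kn\le\ku\le(1+1/L)\tilde B=\ln L+O(1).
\]

\paragraph{\OCN, integer $k=m$.}
Fix an integer $Q\ge2$. Put $T_0=Qm$ and $j=\lceil(1-1/Q)m\rceil$, and define
\[
w_t=\begin{cases}v_{\min\{t+j,T_0\}},&t\le T_0,\\ v_t,&t>T_0,\end{cases}
\qquad
B'=\frac1m\Big[\sum_{t\le T_0}w_t+\sum_{t>T_0}\chi(v_t,\mu)+\mu mL\Big].
\]
The sequence $w$ is nonincreasing. We have $\sum_{t\le T_0}(v_t-w_t)=j(v_1-v_{T_0})$ and $v_{T_0}=1/Q+o(1)$. Also $0\le v_t-\chi(v_t,\mu)=O(\ln L/L)$ for $t\le T_0$. Comparing with \eqref{eq:B} gives
\[
B-v_1\le B'\le B-(1-1/Q)^2+o(1).
\]
The algorithm follows the rule of Lemma~\ref{lem:rule} with $a_t=w_t/B'$. It ignores a notice that reveals $T\ge T_0$. If a notice reveals $T<T_0$, it sells $v_T/B'$ at the current step and at every later step.

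Suppose $T\ge T_0$. Since $\chi(w_t,\mu)\le w_t$, Lemma~\ref{lem:rule} shows that the sales are feasible. It also gives $R_T\ge v_T\OPT_T/B'$.

Suppose $T<T_0$. Every intended or actual sale is at most $v_1/B'$, and $T_0v_1/B'\le m/Q$ for large $\theta$. So every intended or actual sale leaves at least $(1-1/Q)m>j-1$ units. The notice therefore arrives at a step $t\le\max\{1,T-j+1\}$. If $t>1$, then $w_{t-1}=v_{t-1+j}\ge v_T$. Hence, with $\OPT_0=0$,
\[
R_T\ge\frac{v_T}{B'}\Big(\OPT_{t-1}+\sum_{i=t}^Tp_i\Big)\ge\frac{v_T}{B'}\OPT_T.
\]
By Lemma~\ref{lem:bench}, $\kn\le(1+1/L)B'$. As $Q$ is arbitrary, $\kn\le B-1+o(1)$.

\subsection{Lower Bounds}

\paragraph{\OCU, integer $k=m$.}
Take $\Lambda=L^+$ and a fixed $u<u_*$ in Lemma~\ref{lem:sums}, and put $d_t=\ln(v_t/\mu)$ for $t\le n$. Since $I(u)<1$, we have $\sum_td_t\le mL^-$ for large $\theta$. By Lemma~\ref{lem:bench}, an algorithm with overhead $\kappa$ satisfies $\kappa(1+2/L)R_t\ge v_t\OPT_t$ for all $t$. Lemma~\ref{lem:hard} gives
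\begin{equation}\label{eq:lower}
\kappa\Big(1+\frac2L\Big)\Big(1+\frac1L\Big)\ge\frac1m\sum_{t\le n}(v_t-\mu)-\sum_{t=2}^n(v_{t-1}-v_t)\min\{1,1/d_t\}.
\end{equation}
Split the last sum at $t_0=m\lceil\sqrt L\rceil$. There $v_{t_0}=(1+o(1))/\sqrt L$ and $d_{t_0}=\frac12\ln L+O(1)$. The sum is thus at most $v_1/d_{t_0}+v_{t_0}=o(1)$. Lemma~\ref{lem:sums} now yields $\kappa\ge\ln L-\delta_m+1+J(u)-o(1)$. Letting $u\uparrow u_*$ matches \eqref{eq:B}.

\paragraph{\OCN.}
Fix an algorithm with overhead $\kappa$, and consider its sales when no notice arrives. Let $m'=\lceil k\rceil$. On the instance $(p_1,\dots,p_t,1,\dots,1)$ of horizon $t+m'$, no notice arrives in the first $t$ steps, and the later steps earn at most $k$. Therefore
\begin{equation}\label{eq:notice}
\kappa(R_t+k)\ge\OPT_t/C_{t+m'}\qquad\text{for all }t.
\end{equation}

For integer $k=m$, apply Lemma~\ref{lem:hard} to the shifted sequences $v_{t+m}$ and $d_{t+m}$, for $t\le n-m$. This gives \eqref{eq:lower} with the first sum restricted to $t>m$ and an error term no larger than before. Letting $u\uparrow u_*$ gives $\kn\ge\ln L+\xi-\delta_m-1-o(1)$, which completes (b).

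For real $k$, selling $k/T$ at every step shows that $C_T\le T/k$ when $T\ge k$. By \eqref{eq:notice}, we may apply Lemma~\ref{lem:hard} with $a_t=k/(t+m')$, $n=\lfloor mL^-\rfloor$ and $d_t=\ln(n/t)$. Indeed, $\sum_td_t=\ln(n^n/n!)\le n$. The error term in the lemma is at most $ma_1\le k$, and $m'+1\le3m$. Hence
\[
\kappa\Big(1+\frac1L\Big)\ge\sum_{t\le n}\frac{1-t/n}{t+m'}-1\ge\ln\frac{n+m'+1}{m'+1}-2\ge\ln\frac{L^-}3-2.
\]
So $\ku\ge\kn\ge\ln L-O(1)$, which completes (c). \qed

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

\subsection{Part (a): The Floors at the Predicted Horizon}
By Theorem~\ref{thm:profile}(a), it suffices to compute $F_N$ and $K_N$. Let $g_R(p)=R+ph(R)$. For fixed $p\in[1,\theta]$, the map $R\mapsto g_R(p)$ decreases up to $R=\rho p$ and increases afterwards.

Backward induction on each truncation, using \eqref{eq:cover}, therefore shows that $g_{\rho M}$ covers $(t,M)$ for all $t>N$ and all $M$. It follows that $g_{aM}$ covers $(N,M)$, so
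\begin{equation}\label{eq:terminal}
F_N(M)\le g_{aM}(1)=F(M),\qquad K_N(M)\le g_{aM}(M)=aM+Mh(aM).
\end{equation}
Conversely, the third term of \eqref{eq:K} gives
\begin{equation}\label{eq:drift}
\frac{K_t(M)}M\ge\frac{K_{t+1}(p)}p+\rho\Big(1-\frac Mp\Big)\qquad(M\le p\le\theta).
\end{equation}
Sum this along ever finer partitions of $[M,\theta]$ and use $K_t(\theta)\ge\rho\theta$. We obtain $K_{N+1}(M)\ge\rho M(1+\ln(\theta/M))=g_{\rho M}(M)$.

If $p=aM/\rho\le\theta$, then $K_{N+1}(p)\ge g_{aM}(p)$, and the third terms of \eqref{eq:F}--\eqref{eq:K} give equality in \eqref{eq:terminal}. Otherwise $h(aM)=0$, and the first terms give equality. \qed

\subsection{Part (b): Box Constraints}
For the second inclusion, feed each price $k$ times to an algorithm for $k$ units, and sell the average of its $k$ sales. Both the revenue and the offline optimum are divided by $k$.

For the first inclusion, divide the resource into $k$ unit lots. Assign the first $k$ prices to distinct lots, and each later price to a lot with the smallest record. Then $\OPT_t$ is the sum of the records of the lots that have received a price. Let each lot run, on its own prices, an $\eta$-consistent and $\gamma$-robust algorithm with prediction $N'$. Call the resulting sales the \emph{plan}. The plan is feasible and $\gamma$-robust. If $N\le k$, it is also $\eta$-consistent.

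Let $N>k$. Write $M^{(i)}$ for the current record of lot $i$, with $M^{(i)}=1$ before its first price. Define the deficit after step $t$ as $D_t=a\sum_iM^{(i)}-R_t$. Then $D_0=ak\le N$, and $\sum_iM^{(i)}$ grows by at most $p_t-1$ at step $t$. If the plan keeps $D_t\le N-t$ for all $t\le N$, follow it forever. Consistency then holds because $D_N\le0$.

Otherwise, let $t\le N$ be the first step at which the planned sale would give a deficit $D>N-t$. Increase this sale by $(D-(N-t))/p_t$, so that $D_t=N-t$. The box constraint holds, because
\[
p_tx_t\le D_{t-1}-D_t+a(p_t-1)\le p_t.
\]
Then sell one unit at each of the steps $t+1,\dots,N$. Each of these sales lowers the deficit by at least $1$, so $D_N\le0$. Each also raises the revenue by at least the increase in $\OPT$, so robustness holds through step $N$.

The additional sales total at most $D$. By step $t$, no lot has received more than $N'$ prices. By \eqref{eq:wealth}, \eqref{eq:mono} and part (a), the planned revenue plus remaining resource of lot $i$ is at least $F(M^{(i)})$. This also holds for an unused lot, since $1\ge F_1(1)\ge F(1)$. The plan therefore leaves at least $D+\sum_ih(aM^{(i)})$ units after step $t$. As records only grow and $h$ is nonincreasing, after step $N$ we have
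\[
k_N\ge\sum_ih(aM^{(i)}),\qquad R_N\ge\sum_iaM^{(i)}.
\]
Now credit lot $i$ with revenue $aM^{(i)}$. From then on, let it sell just enough to keep its credit at least $\rho$ times its record. Raising a credit from $R$ to $R'=\rho p$ at price $p$ takes $\rho(1-R/R')\le\min\{1,\rho\ln(R'/R)\}$ units, and $R'\le\rho\theta$. So lot $i$ sells at most its reserve $h(aM^{(i)})$ from step $N$. Robustness thus holds at all later horizons. \qed

\subsection{Part (c): The Closed Form}
By (b) we may take $k=1$. The function $F$ is continuous and piecewise smooth, with $F'(p)\ge a-\rho/p$. Hence $F(M)-Y(M)-\rho M$ has derivative
\[
\frac{MF'(M)}{M-1}-\rho\ge\frac{(a-\rho)M}{M-1}>0.
\]
It tends to $-\infty$ as $M\downarrow1$ and equals $(a-\rho)\theta>0$ at $\theta$. So the root $s$ exists and is unique.

\paragraph{Sufficiency.}
Define affine functions $\omega_M(p)=r(M)+y(M)p$ by
\[
(r(M),y(M))=\begin{cases}\big(\rho M,\ Y(s)+\rho\ln(s/M)\big),&1\le M\le s,\\ \big(F(M)-Y(M),\ Y(M)\big),&s\le M\le\theta.\end{cases}
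\]
Both coordinates are continuous. They satisfy $r(M)\ge\rho M$, $r'(M)=-My'(M)$, $y'(M)\le-\rho/M$ and $y(\theta)=0$. We need three further facts.
\begin{itemize}
\item For $M\le p$ we have $\partial_M\omega_M(p)=(p-M)y'(M)\le0$, so $\omega_M(p)\ge\omega_p(p)$.
\item We have $y(M)\ge\rho\ln(\theta/M)\ge h(aM)$.
\item The difference $\omega_M(1)-F(M)$ vanishes on $[s,\theta]$ and has derivative at most $\rho-a<0$ on $[1,s]$. So it is nonnegative.
\end{itemize}
The last two facts give $\omega_M(1)\ge F_N(M)$ and $\omega_M(M)\ge K_N(M)$. By the first fact, \eqref{eq:cover} and backward induction, $\omega_M$ covers $(t,M)$ for all $t<N$. Hence
\[
K_1(p)\le\omega_p(p)\le\omega_1(p)\le(\rho+y(1))\,p=\big(\rho(1+\ln s)+Y(s)\big)\,p.
\]
So \eqref{eq:frontier} implies attainability for every $N$.

\paragraph{Necessity.}
Take a partition $1=p_1<\dots<p_i=s<\dots<p_N=\theta$, and use the floor functions for this $N$. For $t\ge i$ put $E_t=(K_t(p_t)-F(p_t))/(p_t-1)$, so that $E_N=0$. For $i\le t<N$, the fourth term of \eqref{eq:K} and the bound $F_{t+1}\ge F$ give
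\[
E_t\ge E_{t+1}+\frac{F(p_{t+1})-F(p_t)}{p_{t+1}-1}.
\]
Thus $E_i\ge Y(s)-o(1)$ as the mesh tends to $0$. Summing \eqref{eq:drift} over $t<i$ gives
\[
1\ge K_1(1)\ge\rho\ln s+\frac{F(s)+(s-1)Y(s)}s-o(1)=\rho(1+\ln s)+Y(s)-o(1).
\]
This proves \eqref{eq:frontier}. \qed

\subsection{Part (d): Strict Improvement}
Put $n=N'$ and $\alpha=\alpha_n$. We first show that $(\alpha,\gamma_0)\in\mathcal P(n,1)$ for some finite $\gamma_0$. If $n=1$, sell everything at once and take $\gamma_0=\theta$.

For $n\ge2$ we modify the threat-based algorithm of~\cite{EFKT}. With $z_t=\max\{\alpha,M_t\}-1$, its sales are $x_t=(1-z_{t-1}/z_t)/\alpha$, and they keep $R_t+k_t=\max\{1,M_t/\alpha\}$. The $n$ ratios $z_{t-1}/z_t$ lie in $(0,1]$ and have product at least $(\alpha-1)/(\theta-1)$. By the AM--GM inequality and \eqref{eq:alpha}, $\sum_{t\le n}x_t\le1$, with equality only if every $x_t=1/n$. By compactness, there is $\varepsilon\in(0,1/(2n)]$ such that $\sum_{t\le n}x_t\le1-\varepsilon$ whenever $x_1\le1/(2n)$.

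If $x_1\le1/(2n)$, sell an additional $\varepsilon$ at step $1$. In all cases, sell whatever remains at step $n$. Additional sales do not decrease $R_t+k_t$, so $R_n\ge M_n/\alpha$. Also $R_1\ge\varepsilon$, so the algorithm is $\gamma_0$-robust with $\gamma_0=\theta/\varepsilon$.

By (b), $(\alpha,\gamma_0)\in\mathcal P(N,k)$. By (b) and Theorem~\ref{thm:profile}(b), $(1+L,1+L)\in\mathcal P(N,k)$ as well. Average the two algorithms with weights $1-\lambda$ and $\lambda$. The result has the consistency in \eqref{eq:old}, and its robustness satisfies
\[
\frac1\gamma=\frac{1-\lambda}{\gamma_0}+\frac\lambda{1+L}>\frac\lambda{1+L}.
\]
This completes the proof. \qed

\end{document}
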